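# From LAN to global Gaussian equivalence for periodic signals in a time inhomogeneous diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract:** A scalar diffusion is observed over $n$ periods of an unknown $T$-periodic signal in its drift. Höpfner and Kutoyants proved local asymptotic normality (LAN) for smooth finite-dimensional families of signals. We determine the bounded sets of signals in $L^2([0,T])$ over which the whole experiment, without localization, is asymptotically equivalent to a Gaussian shift in Le Cam's sense. Suppose that the diffusion coefficient is non-constant, bounded and bounded away from zero, and that the drift points inwards at infinity. Then these sets are exactly the relatively compact ones. No smoothness of the signals is needed, and the Gaussian shift is explicit. Under positive Harris recurrence we also prove an infinite-dimensional local result which contains the original LAN theorem.

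**MSC: 62 B 15, 62 F 12, 62 M 05, 60 J 60**

We study the experiment generated by one trajectory, on $[0,nT]$, of a diffusion whose drift contains an unknown signal $S$ of known period $T$. The trajectory carries a random amount of information $\Lambda_n(s)$ about the signal at phase $s\in[0,T]$. For an ergodic process, $\Lambda_n/n$ converges to a function which depends on $S$. From such a law of large numbers, Höpfner and Kutoyants [HK 09, theorem 1.1] obtained LAN, a Gaussian approximation on $n^{-1/2}$-neighbourhoods in a smooth parametric family. An unknown period was treated in [HK 11]. Holbach proved joint LAN for shape and period [H 18], and extended it to degenerate multidimensional diffusions [H 19]. All these results are local and finite-dimensional.

We keep the period known and remove both restrictions. Our main result (theorem 1.2 and corollary 1.2') gives one Gaussian shift which approximates the experiment in Le Cam distance over every relatively compact set of signals. Over a bounded set which is not relatively compact, no Gaussian shift does so. The positive part requires the law of large numbers to hold at rate $\sqrt n$, and we derive this from a drift condition. The local result (theorem 1.1) needs no assumption beyond those of [HK 09].

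The closest work on asymptotic equivalence concerns time homogeneous diffusions with unknown state-dependent drift. Delattre and Hoffmann [DH 02] obtain a mixed Gaussian experiment in a null recurrent case. Dalalyan and Reiß ([DR 06], [DR 07]) obtain Gaussian shifts locally in the ergodic case. Lacking a variance stabilizing transformation, they use compound or heteroscedastic experiments globally. These global results require smoothness above $1/2$, as does the one for density estimation ([N 96], [BZ 98]).

Several ideas below are borrowed. Stopping the information at a prescribed level and completing it with independent noise is the coupling device of [DR 06] and [DR 07]. Enclosing a random sample size between $n\pm O(\sqrt n)$ is familiar from Le Cam's treatment of Poissonization, see [LZ 07]. The circles in our Gaussian shift are the twists of Nash [N 54]. The converse uses the fact, known for fading channels [PV 11], that a random signal-to-noise ratio changes the error probability of decoding near capacity.

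## 1. Local and global Gaussian approximation

Fix $T>0$ and write $L^2=L^2([0,T],ds)$, with norm $\|\cdot\|$. A signal is an element $S\in L^2$, extended $T$-periodically. The observed process solves
$$
d\xi_t=[S(t)+b(\xi_t)]\,dt+\sigma(\xi_t)\,dW_t ,\qquad \xi_0=x_0 , \tag{1}
$$
where $b$ and $\sigma>0$ are known Lipschitz functions. Let $Q^S$ be its law, $\eta$ the canonical process and $(\mathcal F_t)$ the canonical filtration. With $Q^S_n$ the restriction of $Q^S$ to $\mathcal F_{nT}$, our experiment is
$$
\mathcal E_n(\Sigma)=\{Q^S_n:S\in\Sigma\},\qquad \Sigma\subset L^2 .
$$
Put $a=\sigma^{-2}$, $a_t=a(\eta_t)$, and
$$
Z_t=\eta_t-x_0-\int_0^t b(\eta_u)\,du,\qquad \Lambda_n(s)=\sum_{k=0}^{n-1}a_{kT+s},\quad 0\le s\le T .
$$
Under $Q^S$, $dW^S_t=\sqrt{a_t}\,(dZ_t-S(t)dt)$ defines a Brownian motion. The laws $Q^S_n$ are mutually equivalent, with likelihood ratios
$$
\log L_n^{(S+h)/S}=\int_0^{nT}h(t)\sqrt{a_t}\,dW^S_t-\frac12\int_0^T h^2\Lambda_n\,ds . \tag{2}
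$$

For experiments $\mathcal A=\{P_S\}$ and $\mathcal A'=\{P'_S\}$ with the same parameter set, the deficiency is
$$
\delta(\mathcal A,\mathcal A')=\inf_{\mathsf K}\,\sup_S\,\sup_B|\mathsf KP_S(B)-P'_S(B)| ,
$$
where $\mathsf K$ runs over Markov kernels. The Le Cam distance $\Delta$ is the larger of the two deficiencies, and $\mathcal A\sim\mathcal A'$ means $\Delta(\mathcal A,\mathcal A')=0$.

Let $H$ be a separable real Hilbert space with orthonormal basis $(e_i)$, and let $N_1,N_2,\dots$ be independent standard normal variables. For $u\in H$, write $\mathcal N(u)$ for the law of $(\langle u,e_i\rangle+N_i)_i$. For $H=L^2$ this amounts to observing $dY=u\,ds+dB$ with a Brownian motion $B$. A *Gaussian shift* is an experiment $\{\mathcal N(\Gamma(S)):S\in\Sigma\}$, with arbitrary $H$ and an arbitrary map $\Gamma:\Sigma\to H$.

The ergodicity assumption of [HK 09], at a signal $S$, is

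**(H1)** under $Q^S$, the chain $(\eta_{kT})_{k\ge0}$ is positive Harris recurrent.

Let $\bar Q^S$ be the law of the solution of (1) started from the invariant probability of this chain, and define
$$
\lambda_S(s)=E_{\bar Q^S}(a_s),\qquad \mathbb H_S=L^2([0,T],\lambda_S(s)\,ds) .
$$
We write $\|\cdot\|_S$ for the norm of $\mathbb H_S$. Since $\lambda_S\ge E_{\bar Q^S}(\min_{s\le T}a_s)>0$, this space embeds continuously in $L^2$. The score in direction $h\in\mathbb H_S$ is
$$
X_n(h)=n^{-1/2}\int_0^{nT}h(t)\sqrt{a_t}\,dW^S_t .
$$
Uniformity of an $o_P$ or $O_P$ term always means that the supremum is taken outside the probability.

**1.1 Theorem:** Assume (H1) at $S$, with $\lambda_S$ finite almost everywhere. Let $\mathcal K\subset\mathbb H_S$ be bounded. Suppose that $\{h^2\lambda_S:h\in\mathcal K\}$ is uniformly integrable on $[0,T]$, or that $\sigma$ is bounded away from $0$. Then an extension of the probability space carries centred Gaussian processes $\zeta_n$, with covariance $\int_0^T hh'\lambda_S\,ds$, such that under $Q^S$
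$$
X_n(h)=\zeta_n(h)+o_P(1),\qquad \log L_n^{(S+h/\sqrt n)/S}=\zeta_n(h)-\tfrac12\|h\|_S^2+o_P(1) \tag{3}
$$
uniformly in $h\in\mathcal K$. Moreover, with $H=\mathbb H_S$,
$$
\Delta\Big(\{Q_n^{S+h/\sqrt n}:h\in\mathcal K\},\ \{\mathcal N(h):h\in\mathcal K\}\Big)\longrightarrow0 .
$$

**1.1' Corollary:** Let $\{S_\vartheta\}$ be indexed by an open subset of $\mathbb R^d$. Fix $\vartheta$ such that $S=S_\vartheta$ satisfies (H1) with $\lambda_S$ finite almost everywhere. Suppose that $\|S_{\vartheta+u}-S_\vartheta-u^\top\dot S\|_S=o(|u|)$ for some $\dot S\in\mathbb H_S^d$, and put $I=\int_0^T\dot S\dot S^\top\lambda_S\,ds$. Then for bounded sequences $(u_n)$
$$
\log L_n^{S_{\vartheta+u_n/\sqrt n}/S_\vartheta}=u_n^\top X_n(\dot S)-\tfrac12u_n^\top Iu_n+o_P(1),
$$
and $X_n(\dot S)$ is asymptotically centred normal with covariance $I$.

This is [HK 09, theorem 1.1], with Fréchet differentiability in place of the dominated differentiability assumed there.

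For the global problem we use the assumptions

**(H2)** $\ 0<a_-\le a(\cdot)\le a_+<\infty$ for some constants $a_\pm$;

**(H3)** (H1) holds at every $S\in\Sigma$, and
$$
\lim_{z\to\infty}\ \limsup_{n\to\infty}\ \sup_{S\in\Sigma}\ Q^S\big(\|\Lambda_n-n\lambda_S\|_\infty>z\sqrt n\big)=0 .
$$

Under (H2) and for bounded $\Sigma$, section 3 derives (H3) from the drift condition

**(H4)** $\ \displaystyle\limsup_{|x|\to\infty}\ \sup_{S\in\Sigma}\ \operatorname{sgn}(x)\,\big(b(x)+\bar S\big)<0$, where $\bar S=\frac1T\int_0^TS\,ds$.

We now define the Gaussian shift. Let $K=\lceil n^{1/6}\rceil$ and cut $[0,T]$ into intervals $I_1,\dots,I_K$ of equal length. For a positive continuous weight $\ell$, put
$$
\alpha_j(\ell)=\Big(\int_{I_j}\ell\,ds\Big)^{1/2},\qquad \beta_j(\ell,S)=\frac1{\alpha_j(\ell)^2}\int_{I_j}S\ell\,ds,\qquad \Pi_\ell S=\sum_{j=1}^K\beta_j(\ell,S)1_{I_j}.
$$
Thus $\Pi_\ell$ is the orthogonal projection of $L^2(\ell\,ds)$ onto step functions. With $c=a_-/2$ and $\ell_S=\lambda_S-c$, define
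$$
\gamma_n(S)=\Big(\sqrt{\ell_S}\,(S-\Pi_{\ell_S}S),\ \Big(\frac{\alpha_j(\ell_S)}{K}\,e^{iK\beta_j(\ell_S,S)}\Big)_{j\le K}\Big)\in L^2\times\mathbb C^K , \tag{4}
$$
where $\mathbb C$ is identified with $\mathbb R^2$, and
$$
\Gamma_n(S)=\big(\sqrt c\,S,\ \gamma_n(S)\big),\qquad \mathcal G_n(\Sigma)=\{\mathcal N(\sqrt n\,\Gamma_n(S)):S\in\Sigma\}.
$$
The map $\Gamma_n$ depends on $n$, but not on $\Sigma$ or on any centre of localization. In (4), $\beta_j$ is encoded as an angle on a small circle. A change of $\beta_j$ moves the point at speed $\alpha_j$, as the Fisher information requires, while a change of $\alpha_j$ hardly moves it.

Let $\operatorname{dist}_n(\Sigma)$ be the infimum of $\Delta(\mathcal E_n(\Sigma),\mathcal G)$ over all Gaussian shifts $\mathcal G$ indexed by $\Sigma$.

**1.2 Theorem:** Assume (H2).

a) If $\Sigma$ is relatively compact in $L^2$ and satisfies (H3), then $\Delta(\mathcal E_n(\Sigma),\mathcal G_n(\Sigma))\to0$.

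b) Let $\sigma$ be non-constant. If $\Sigma$ is bounded but not relatively compact, and (H1) holds on its weak closure, then $\liminf_n\operatorname{dist}_n(\Sigma)>0$.

Together with proposition 3.1 below, this gives the following characterization.

**1.2' Corollary:** Let $\sigma$ be non-constant, let $\Sigma\subset L^2$ be bounded, and assume (H2) and (H4). The following are equivalent:

(i) $\Sigma$ is relatively compact in $L^2$;

(ii) $\Delta(\mathcal E_n(\Sigma),\mathcal G_n(\Sigma))\to0$;

(iii) $\liminf_n\operatorname{dist}_n(\Sigma)=0$.

Constant $\sigma$ has to be excluded: by (2), $\mathcal E_n(\Sigma)$ is then exactly equivalent to a Gaussian shift for every $\Sigma$.

**1.3 Example:** Let $b(x)=-x$, or more generally $\operatorname{sgn}(x)b(x)\to-\infty$ as $|x|\to\infty$. Let $\sigma$ be non-constant and satisfy (H2). Then (H4) holds for every bounded $\Sigma$.

1) Global equivalence holds on Hölder and Sobolev balls of every positive order. Over such balls, the minimax risks in $\mathcal E_n$ and $\mathcal G_n$ differ by $o(1)$, uniformly over all decision problems with loss in $[0,1]$.

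2) It holds on sets of uniformly bounded signals with uniformly bounded variation. These include the signals with an unknown jump time studied in [HK 10], for which LAN fails.

3) No Gaussian approximation exists over $\{\varepsilon\sin(2\pi j\,\cdot/T):j\ge1\}$, however small $\varepsilon>0$ is, nor over any $L^2$-ball of fixed radius. By theorem 1.1, one does exist over $L^2$-balls of radius $O(n^{-1/2})$ around a fixed signal.

## 2. Proofs

All our experiments are dominated and have Polish sample spaces. We use three standard facts; for the first two see [LY 00] and [N 96].

**(A)** If versions $(L_S)$ and $(L'_S)$ of the likelihood processes of two experiments are defined on one probability space, then $\Delta\le\frac12\sup_SE|L_S-L'_S|$. In particular, experiments are equivalent if their likelihood processes have the same finite-dimensional laws.

**(B)** For a finitely supported prior and a loss in $[0,1]$, the Bayes risks in two experiments differ by at most $\Delta$.

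**(C)** Let $M$ be a continuous local martingale starting from $0$ at time $t_0$. Suppose that its total bracket is finite and known at time $t_0$. Then, given the past at $t_0$, its terminal value is centred normal with this bracket as variance. This follows by considering $\exp(iuM+\frac{u^2}2\langle M\rangle)$. A linear family of such terminal values is therefore a conditionally Gaussian process.

Below, $B$ is a Brownian motion independent of $\eta$. When we apply (C), an integral over $[0,T]$ against $B$ is regarded as continuing the martingale after the observation has ended.

Let $m\ge0$, and let $A\ge0$ be a measurable function on $[0,T]$ which is known at time $mT$. We truncate the information at level $A$ by setting, for $k\ge m$ and $0\le s<T$,
$$
v_{kT+s}=\big[(\Lambda_{k+1}-\Lambda_m)\wedge A\big](s)-\big[(\Lambda_k-\Lambda_m)\wedge A\big](s). \tag{5}
$$
The process $v$ is progressive, $0\le v_t\le a_t$, and $\sum_{k=m}^{n-1}v_{kT+\cdot}=(\Lambda_n-\Lambda_m)\wedge A$.

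**2.1 Lemma:** Let $\varphi(x)=\int_0^xdy/\sigma(y)$.

a) For every signal and every starting point $x$, the law of $\varphi(\xi)$ on a bounded time interval is equivalent to Wiener measure started at $\varphi(x)$.

b) Under (H1), $\bar Q^S$ is stationary and ergodic for the shifts by $T$ and by $2T$. For $k\ge1$, the $Q^S$-law of $\eta_{kT+\cdot}$ is equivalent to $\bar Q^S$.

**Proof:** Since $\sigma$ grows at most linearly, $\varphi$ is a homeomorphism of $\mathbb R$. Its derivative is locally Lipschitz. With a bounded Borel version of $\sigma'$, the Itô–Tanaka and occupation formulas give
$$
d\varphi(\xi_t)=\Big[\frac{S(t)+b(\xi_t)}{\sigma(\xi_t)}-\frac12\sigma'(\xi_t)\Big]dt+dW_t .
$$
This drift is locally square integrable along every continuous path. By [LS 01, theorem 7.7], this implies a), with the Girsanov density. Formula (2) follows as well.

By a), all transition probabilities over times $kT$ are equivalent to Lebesgue measure, and hence so is the invariant probability. The stationary chains with steps $T$ and $2T$ thus have only trivial invariant sets. The Markov property gives b). □

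**2.2 Proof of theorem 1.1 and corollary 1.1':**

1) We show that
$$
R_n(h)=\int_0^Th^2\,|\Lambda_n/n-\lambda_S|\,ds=o_P(1)\quad\text{uniformly in }h\in\mathcal K . \tag{6}
$$
Under $\bar Q^S$ we have $ER_n(h)=\int h^2\lambda_S\,\epsilon_n\,ds$, where $\epsilon_n(s)=E|\Lambda_n(s)/(n\lambda_S(s))-1|\le2$. The $L^1$ ergodic theorem gives $\epsilon_n\to0$ almost everywhere. In the uniformly integrable case, Egorov's theorem then gives $\sup_{\mathcal K}ER_n(h)\to0$. If instead $a$ is bounded, the ergodic theorem in the separable Banach space $C([0,T])$ gives $E\|\Lambda_n/n-\lambda_S\|_\infty\to0$, with the same conclusion.

To pass to $Q^S$, note that
$$
R_n(h)\le n^{-1}\big(\|\Lambda_1\|_\infty\|h\|^2+\|h\|_S^2\big)+R_{n-1}(h)(\eta_{T+\cdot}).
$$
By lemma 2.1 b), the law of $\eta_{T+\cdot}$ is absolutely continuous with respect to $\bar Q^S$. This proves (6).

2) Take $m=0$ and $A=n\lambda_S$ in (5), and set
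$$
\zeta_n(h)=n^{-1/2}\Big(\int_0^{nT}h\sqrt v\,dW^S+\int_0^Th\sqrt{(A-\Lambda_n)^+}\,dB\Big).
$$
Its total bracket is $\|h\|_S^2$, so by (C) it is the required Gaussian process. Since $(\sqrt a-\sqrt v)^2\le a-v$, the bracket of $X_n(h)-\zeta_n(h)$ is at most $R_n(h)$. Lenglart's inequality, (6) and (2) give (3).

3) Let $L_h=L_n^{(S+h/\sqrt n)/S}$ and $L'_h=\exp(\zeta_n(h)-\frac12\|h\|_S^2)$. Both have mean one, so
$$
\tfrac12E|L_h-L'_h|=E\big[L'_h\,(1-L_h/L'_h)^+\big].
$$
The second moments of $L'_h$ are bounded over $\mathcal K$. By Cauchy–Schwarz and (3), the right side tends to $0$ uniformly. Now (A) proves the theorem.

4) For the corollary, let $h_n=\sqrt n\,(S_{\vartheta+u_n/\sqrt n}-S_\vartheta)$ and $g_n=h_n-u_n^\top\dot S$, so that $\|g_n\|_S\to0$. The $h_n$ and $g_n$ for large $n$, together with the components of $\dot S$, form a relatively compact set in $\mathbb H_S$. Such a set satisfies the uniform integrability condition. By (3), $X_n(g_n)=\zeta_n(g_n)+o_P(1)=o_P(1)$. Applying (3) to $h_n$ and to the components of $\dot S$ gives both assertions. □

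The global result rests on exact comparisons of experiments. Let $\mathcal A=\{P_S\}$ consist of mutually equivalent laws for an observation $x$, and let $u_S(x)\in H$ be measurable in $x$. Write $\mathcal A[u_S]$ for the experiment in which we observe $x$ and then, given $x$, a variable with law $\mathcal N(u_S(x))$. For a continuous function $A\ge0$ on $[0,T]$, depending measurably on $x$, put
$$
\mathcal A\oplus A=\mathcal A[\sqrt A\,S].
$$

**2.3 Lemma:**

a) If $|u_S(x)-u_{S'}(x)|=|w_S(x)-w_{S'}(x)|$ for all $S,S',x$, then $\mathcal A[u_S]\sim\mathcal A[w_S]$. In particular, $(\mathcal A\oplus A)\oplus A'\sim\mathcal A\oplus(A+A')$ if $A$ and $A'$ depend only on $x$.

b) If $u_S$ and $w_S$ take values in the same space, then $\Delta(\mathcal A[u_S],\mathcal A[w_S])\le\sup_SE_S(1\wedge|u_S-w_S|)$.

**Proof:** Fix a reference parameter $S_0$. Under $S_0$ and given $x$, the log-likelihood process of the second observation is Gaussian. Its mean is $-\frac12|u_S-u_{S_0}|^2$ and its covariance is $\langle u_S-u_{S_0},u_{S'}-u_{S_0}\rangle$. Both are determined by the pairwise distances, so (A) gives a). For b), the total variation distance between $\mathcal N(u)$ and $\mathcal N(w)$ is at most $1\wedge|u-w|$. □

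The bounds in the next lemma involve no dimension or entropy of $\Sigma$. We drop $\Sigma$ from the notation for experiments.

**2.4 Lemma:** Assume (H2). Let $0\le m\le n$ and $D=\Lambda_n-\Lambda_m$. Let $A$ be an $\mathcal F_{mT}$-measurable, strictly positive continuous function on $[0,T]$, bounded by a constant. Then:

a) $\delta(\mathcal E_n,\mathcal E_m\oplus A)\le\sup_SQ^S\big(D(s)<A(s)\text{ for some }s\big)$.

b) $\delta(\mathcal E_m\oplus A,\mathcal E_n)\le\sup_SQ^S\big(D(s)+a_+>A(s)\text{ for some }s\big)$.

c) If $D\le A$ for all paths, then $\mathcal E_n\oplus(A-D)\sim\mathcal E_m\oplus A$.

**Proof:**

1) Take $v$ from (5). Since $a\ge a_-$, it vanishes after a deterministic time, and $\sum_{k\ge m}v_{kT+\cdot}=A$. For $e\in L^2$, extend $e/\sqrt A$ periodically and put
$$
Y(e)=\int_{mT}^\infty\frac{e}{\sqrt A}(t)\,\Big(v_t\,dZ_t+\sqrt{v_t-v_t^2/a_t}\ dB_t\Big).
$$
The laws $Q^S$ are locally equivalent, so $Y(e)$ has a version which does not depend on $S$. Under $Q^S$ its drift part is $\langle e,\sqrt A\,S\rangle$. Its martingale part has total bracket
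$$
\int_{mT}^\infty\frac{e^2}{A}\Big(\frac{v^2}{a}+v-\frac{v^2}{a}\Big)dt=\|e\|^2 .
$$
By (C), the sequence $(Y(e_i))_i$ has conditional law $\mathcal N(\sqrt A\,S)$ given $\mathcal F_{mT}$.

The same integrals stopped at time $nT$, together with the path on $[0,mT]$, form a randomized statistic in $\mathcal E_n$. On $\{D\ge A\}$, stopping does not change the integrals. This proves a).

2) Let $\tau$ be an $(\mathcal F_{kT})_k$-stopping time with $m\le\tau\le n$ and $A_\tau:=A-(\Lambda_\tau-\Lambda_m)\ge0$. Let $\mathcal E_\tau$ be the experiment of observing $\tau$ and the path stopped at $\tau T$. Relative to the zero signal, the likelihood process of $\mathcal E_\tau\oplus A_\tau$ is
$$
L_m^{S/0}\exp\Big(\zeta(S)-\frac12\int_0^TS^2A\,ds\Big),\qquad \zeta(S)=\int_{mT}^{\tau T}S\sqrt a\,dW^0+\int_0^TS\sqrt{A_\tau}\,dB .
$$
The total bracket of $\zeta(S)$ is $\int S^2A\,ds$. By (C), given $\mathcal F_{mT}$, the process $\zeta$ is centred Gaussian with covariance $\int SS'A\,ds$. So this likelihood process has the same law as that of $\mathcal E_m\oplus A$, and
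$$
\mathcal E_\tau\oplus A_\tau\sim\mathcal E_m\oplus A . \tag{7}
$$
The choice $\tau=n$ gives c).

3) Let $\tau$ be the first $k\ge m$ such that either $k=n$, or $\Lambda_k-\Lambda_m+a_+>A$ at some point. One period adds at most $a_+$ to $\Lambda_k$, so $A_\tau\ge0$. Discard the Gaussian observation on the left of (7) and output the stopped path. This gives $\delta(\mathcal E_m\oplus A,\mathcal E_n)\le\sup_SQ^S(\tau<n)$. On $\{\tau<n\}$ we have $D+a_+>A$ at some point, which proves b). □

**2.5 Proof of theorem 1.2 a):** All $O_P$ terms are uniform in $S\in\Sigma$. Constants $C$ depend only on $T$ and $a_\pm$. Let $\Pi=\Pi_1$. These projections converge strongly to the identity, hence uniformly on compact sets:
$$
r_n:=\sup_{S\in\Sigma}\|S-\Pi S\|\longrightarrow0 .
$$
This is the only use of compactness. For large $n$ put
$$
m=\Big\lfloor\frac{cn}{2a_+}\Big\rfloor,\qquad\hat\lambda=\frac{\Lambda_m}m,\qquad A=(n-m)\hat\lambda,\qquad\mathcal M_n=\mathcal E_m\oplus A .
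$$
Then $m\le n/4$, $\Lambda_m\le cn/2$ and $cn\le A\le a_+n$. We compare both $\mathcal E_n$ and $\mathcal G_n$ with $\mathcal M_n$.

1) Define the $\mathcal F_{mT}$-measurable estimator
$$
\hat S=\frac K{mT}\sum_{j=1}^K1_{I_j}\sum_{k=0}^{m-1}\int_{kT+I_j}dZ .
$$
Its mean is $\Pi S$, and $E_S\|\hat S-\Pi S\|^2\le K/(ma_-)$. Hence $E_S\|\hat S-S\|\le r_n+C\sqrt{K/n}$.

For $0<z<\sqrt n$, let $A^\pm=(1\pm z/\sqrt n)A$. By lemma 2.3 a) we may centre at $\hat S$:
$$
\mathcal E_m\oplus A^\pm\sim\mathcal E_m[\sqrt{A^\pm}\,(S-\hat S)],\qquad\mathcal M_n\sim\mathcal E_m[\sqrt A\,(S-\hat S)].
$$
Since $|\sqrt{A^\pm}-\sqrt A|\le z\sqrt{a_+}$, lemma 2.3 b) gives
$$
\Delta(\mathcal E_m\oplus A^\pm,\mathcal M_n)\le Cz\big(r_n+\sqrt{K/n}\big).
$$
Now apply lemma 2.4 a) with $A^-$, and lemma 2.4 b) with $A^+$. As $|A^\pm-A|\ge cz\sqrt n$, the triangle inequality yields
$$
\Delta(\mathcal E_n,\mathcal M_n)\le\sup_SQ^S\big(\|D-A\|_\infty+a_+>cz\sqrt n\big)+Cz\big(r_n+\sqrt{K/n}\big). \tag{8}
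$$
We have
$$
D-A=(\Lambda_n-n\lambda_S)-\frac nm(\Lambda_m-m\lambda_S),
$$
so $\|D-A\|_\infty=O_P(\sqrt n)$ by (H3). Letting $n\to\infty$ and then $z\to\infty$ in (8), we obtain $\Delta(\mathcal E_n,\mathcal M_n)\to0$.

2) We give $\mathcal M_n$ and $\mathcal G_n$ a common first stage. Put
$$
\mathcal P=\mathcal E_m\oplus(cn-\Lambda_m),\qquad\hat\ell=\hat\lambda-c .
$$
Both $\hat\ell$ and $\ell_S$ take values in $[c,a_+]$. Lemma 2.4 c), with $(0,m,cn)$ in place of $(m,n,A)$, shows that $\mathcal P\sim\{\mathcal N(\sqrt{cn}\,S)\}$. Appending the same independent observation preserves equivalence. Also $A=(cn-\Lambda_m)+n\hat\ell$. Therefore
$$
\mathcal G_n\sim\mathcal P[\sqrt n\,\gamma_n(S)],\qquad\mathcal M_n\sim\mathcal P\oplus n\hat\ell . \tag{9}
$$

3) Abbreviate $\alpha_j=\alpha_j(\ell_S)$, $\beta_j=\beta_j(\ell_S,S)$, $\hat\alpha_j=\alpha_j(\hat\ell)$ and $\hat\beta_j=\beta_j(\hat\ell,S)$. Of these, only $\hat\alpha_j$ is a statistic. The second observation in $\mathcal P$ is $dY=\sqrt{cn-\Lambda_m}\,S\,ds+dB$. From it we form the statistic
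$$
\beta_j^*=\hat\alpha_j^{-2}\int_{I_j}\hat\ell\,(cn-\Lambda_m)^{-1/2}\,dY .
$$
Given $\mathcal F_{mT}$, it is normal with mean $\hat\beta_j$ and variance at most $2a_+/(cn\hat\alpha_j^2)\le CK/n$. Since $\sum_j\hat\alpha_j^2\le a_+T$,
$$
E_S\sum_j\hat\alpha_j^2(\hat\beta_j-\beta_j^*)^4\le CK^2/n^2 . \tag{10}
$$
We replace each circle in (4) by an estimated tangent, and define
$$
w_S=\Big(\sqrt{\hat\ell}\,(S-\Pi_{\hat\ell}S),\ \Big(\frac{\hat\alpha_j}K\,e^{iK\beta_j^*}\big[1+iK(\hat\beta_j-\beta_j^*)\big]\Big)_{j\le K}\Big).
$$
For a fixed observation in $\mathcal P$ and $h=S-S'$, Pythagoras' theorem in $L^2(\hat\ell\,ds)$ gives
$$
|w_S-w_{S'}|^2=\int(h-\Pi_{\hat\ell}h)^2\hat\ell\,ds+\sum_j\hat\alpha_j^2\,\beta_j(\hat\ell,h)^2=\int h^2\hat\ell\,ds .
$$
So $\mathcal P\oplus n\hat\ell\sim\mathcal P[\sqrt n\,w_S]$ by lemma 2.3 a). With (9) and lemma 2.3 b), we get
$$
\Delta(\mathcal M_n,\mathcal G_n)\le\sup_SE_S\big(1\wedge\sqrt n\,|w_S-\gamma_n(S)|\big). \tag{11}
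$$

4) Let $\varepsilon=\|\hat\ell-\ell_S\|_\infty$, which is $O_P(n^{-1/2})$ by (H3). Let $R=S-\Pi_{\ell_S}S$. The minimizing property of $\Pi_{\ell_S}$ gives $\|R\|\le\sqrt{a_+/c}\;r_n$. Since $\int_{I_j}R\,\ell_S\,ds=0$, we have
$$
\hat\beta_j-\beta_j=\hat\alpha_j^{-2}\int_{I_j}R\,(\hat\ell-\ell_S)\,ds ,
$$
and Cauchy–Schwarz gives
$$
\sum_j\hat\alpha_j^2(\hat\beta_j-\beta_j)^2\le\varepsilon^2\|R\|^2/c\le C\varepsilon^2r_n^2 . \tag{12}
$$
The $L^2$-component of $w_S-\gamma_n(S)$ equals
$$
(\sqrt{\hat\ell}-\sqrt{\ell_S})\,R+\sqrt{\hat\ell}\,\sum_j(\beta_j-\hat\beta_j)1_{I_j}.
$$
By (12), its norm is at most $C\varepsilon r_n$.

In the $\mathbb C^K$-component we pass from $\gamma_n(S)$ to $w_S$ by three replacements.

- Replacing $\alpha_j$ by $\hat\alpha_j$ changes the vector by at most $K^{-1}\|\sqrt{\hat\ell}-\sqrt{\ell_S}\|\le C\varepsilon/K$.
- Replacing $\beta_j$ by $\hat\beta_j$ then changes it by at most $C\varepsilon r_n$, by (12).
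- Linearizing the exponential at $\beta_j^*$ changes it by at most $\frac K2\big(\sum_j\hat\alpha_j^2(\hat\beta_j-\beta_j^*)^4\big)^{1/2}$, since $|e^{ix}-1-ix|\le x^2/2$. By (10), this has expectation at most $CK^2/n$.

Thus (11) gives
$$
\Delta(\mathcal M_n,\mathcal G_n)\le\sup_SE_S\big(1\wedge C\sqrt n\,\varepsilon\,(r_n+K^{-1})\big)+CK^2/\sqrt n\ \longrightarrow\ 0 . \tag{13}
$$
Together with step 1), this proves a). □

**2.6 Proof of theorem 1.2 b):** We compare the optimal probabilities of identifying the true signal among $M$ equally likely candidates.

1) Choose a sequence $S_j\in\Sigma$ with no norm convergent subsequence. After extraction, $S_j$ converges weakly to some $S_*$. Put $h_j=S_j-S_*$. After further extraction there is a finite measure $\nu\ne0$ on $[0,T]$ such that, for all $f\in C([0,T])$,
$$
\int fh_j^2\,ds\to\int f\,d\nu\quad(j\to\infty),\qquad\int fh_ih_j\,ds\to0\quad(j>i\to\infty). \tag{14}
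$$
The first property follows from weak compactness, as $\|h_j\|$ is bounded and does not tend to $0$ along any subsequence. For the second, take a dense sequence $(f_k)$ in $C([0,T])$. Since $h_j\to0$ weakly, we can arrange inductively that $|\int f_kh_ih_j\,ds|\le1/j$ for all $i,k<j$. These properties pass to subsequences.

From now on we work under $Q^{S_*}$. Put $J_n=\int\Lambda_n\,d\nu$. By (H2), $J_n/n$ lies between two positive constants. For $M\ge2$, let
$$
\psi_M(y)=P\Big(N_1+y>\max_{2\le i\le M}N_i\Big)=\frac1M\,E\max_{i\le M}e^{yN_i-y^2/2},\qquad0\le y<\infty,
$$
and $\psi_M(\infty)=1$. For finite $y$, this is the optimal identification probability for $\mathcal N(ye_1),\dots,\mathcal N(ye_M)$.

2) Fix $n$ and $M$. We show that the optimal identification probability for $S_{j+1},\dots,S_{j+M}$ in $\mathcal E_n$ tends to $E\psi_M(\sqrt{J_n})$ as $j\to\infty$.

Let $l_{j,i}=\log L_n^{S_{j+i}/S_*}$. For $u\in\mathbb R^M$, put $g_j=\sum_iu_ih_{j+i}$ and $q_j=g_j^2-\sum_iu_ih_{j+i}^2$. By (2),
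$$
E_{S_*}\exp\Big(\sum_iu_il_{j,i}\Big)=E_{S_*+g_j}\exp\Big(\frac12\int_0^Tq_j\Lambda_n\,ds\Big). \tag{15}
$$
Since $g_j\to0$ weakly, $\sup_{t\le nT}|\int_0^tg_j\,ds|\to0$. Solve (1) for the signals $S_*+g_j$ and $S_*$ with the same Brownian motion. By Doob's and Gronwall's inequalities, the solutions converge uniformly on $[0,nT]$ in probability. The corresponding functions $\Lambda_n$ then converge uniformly in probability as well.

The $q_j$ are bounded in $L^1$, and $\Lambda_n\le na_+$. By (14) and bounded convergence, (15) tends to
$$
E\exp\Big(\frac12\Big(|u|^2-\sum_iu_i\Big)J_n\Big).
$$
This is the moment generating function of $(\sqrt{J_n}\,N_i-J_n/2)_{i\le M}$, with the $N_i$ independent of $J_n$. So $(l_{j,i})_{i\le M}$ converges in law to this vector, and the $e^{l_{j,i}}$ have bounded second moments. The identification probability equals $M^{-1}E\max_ie^{l_{j,i}}$, and therefore has the asserted limit.

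3) Let $\mathcal G=\{\mathcal N(\Gamma(S))\}$ be any Gaussian shift, and put $y_{ij}=|\Gamma(S_i)-\Gamma(S_j)|/\sqrt2$. Apply Ramsey's theorem to finer and finer finite partitions of the compact space $[0,\infty]$, and diagonalize. This gives a subsequence along which $y_{ij}\to y\in[0,\infty]$ as $j>i\to\infty$.

The identification probability for $M$ Gaussian hypotheses is a continuous function of their pairwise distances. It tends to $1$ if all these distances tend to infinity. For $M$ consecutive terms of our subsequence it thus tends to $\psi_M(y)$. By step 2) and (B),
$$
\sup_{M\ge2}\big|E\psi_M(\sqrt{J_n})-\psi_M(y)\big|\le\Delta(\mathcal E_n,\mathcal G). \tag{16}
$$

4) Suppose that $\operatorname{dist}_n(\Sigma)\to0$ along some subsequence of $n$, to which we restrict ourselves. Then there are $y_n\in[0,\infty]$ for which the left side of (16) tends to $0$. Letting $M\to\infty$ for fixed $n$ shows that $y_n$ is eventually finite. Taking $M=2$ shows that $y_n\to\infty$.

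Let $\Phi$ be the standard normal distribution function. Since $\max_{2\le i\le M}N_i-\sqrt{2\log M}\to0$ in probability,
$$
\sup_{y\ge0}\big|\psi_M(y)-\Phi(y-\sqrt{2\log M})\big|\to0\qquad(M\to\infty).
$$
Choose integers $M_n^\pm$ with $\sqrt{2\log M_n^\pm}-y_n\to\pm1$. Use both in (16) and subtract. With $\chi(x)=\Phi(x+1)-\Phi(x-1)$, we get
$$
E\chi(\sqrt{J_n}-y_n)\to\chi(0).
$$
The function $\chi$ is even and strictly decreasing on $[0,\infty)$. Hence $\sqrt{J_n}-y_n\to0$ in probability. As $J_n/n$ is bounded, it follows that
$$
(J_n-y_n^2)/\sqrt n\to0\quad\text{in probability}. \tag{17}
$$

5) We show that (17) is impossible. For $x\in C([0,2T])$, let
$$
F(x)=\int_{[0,T]}[a(x_s)+a(x_{T+s})]\,\nu(ds)=\int_{[0,2T]}a(x_t)\,\nu'(dt),
$$
where $\nu'$ is the sum of $\nu$ and its translate by $T$. Note that $\nu'((0,2T))>0$, even if $\nu$ is carried by $\{0,T\}$.

Fix the two endpoints of the path. For any $z\in\mathbb R$ there are paths with these endpoints which converge pointwise to $z$ on $(0,2T)$. Along them, $F$ tends to $a(z)\nu'((0,2T))$ plus a term depending only on the endpoints. Since $a$ is non-constant, the continuous functional $F$ is non-constant on the paths with these endpoints. Brownian bridges have full support. So, by lemma 2.1 a), the conditional variance $\omega(x_0,x_{2T})$ of $F$ given the endpoints is strictly positive for every $x_0$ and almost every $x_{2T}$.

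Up to a bounded term, $J_n$ is the sum of the variables $F(\eta_{2(k-1)T+\cdot})$ for $1\le k\le n/2$. Given $(\eta_{2kT})_{k\ge0}$, these are independent and uniformly bounded. Their variances add up to
$$
s_n^2=\sum_{k\le n/2}\omega(\eta_{2(k-1)T},\eta_{2kT}).
$$
By (H1) at $S_*$, lemma 2.1 b) and the ergodic theorem, $s_n^2/n$ converges almost surely to a constant $\omega_0>0$. The Berry–Esseen theorem, applied conditionally, has error $O(1/s_n)$. It gives, for every $\varepsilon>0$,
$$
\limsup_n\ \sup_{z\in\mathbb R}\ Q^{S_*}\big(|J_n-z|\le\varepsilon\sqrt n\big)\le\frac{2\varepsilon}{\sqrt{2\pi\omega_0}} .
$$
For small $\varepsilon$ this contradicts (17). □

## 3. A drift condition

It remains to derive the ergodic assumptions of theorem 1.2 from (H4).

**3.1 Proposition:** Let $\Sigma$ be bounded in $L^2$, and assume (H2) and (H4). Then (H1) holds on the weak closure of $\Sigma$, and
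$$
\sup_{n\ge1}\ \sup_{S\in\Sigma}\ n^{-2}E_S\|\Lambda_n-n\lambda_S\|_\infty^4<\infty . \tag{18}
$$
In particular (H3) holds, and corollary 1.2' follows from theorem 1.2.

**Proof:** Boundedness and (H4) pass to the weak closure, so we may assume that $\Sigma$ is weakly closed. All constants below are independent of $S\in\Sigma$. Write $P$ for the transition kernel over one period.

1) The process $\tilde\xi_t=\xi_t-\int_0^t(S-\bar S)\,ds$ stays within a fixed distance of $\xi_t$, and equals it at the times $kT$. Its drift is $b(\xi_t)+\bar S$. The drift of $\cosh(\kappa\tilde\xi_t)$ is therefore
$$
\cosh(\kappa\tilde\xi_t)\Big[\kappa\tanh(\kappa\tilde\xi_t)\,(b(\xi_t)+\bar S)+\tfrac12\kappa^2\sigma^2(\xi_t)\Big].
$$
By (H2) and (H4), for each sufficiently small $\kappa>0$ this is at most $-c_\kappa\cosh(\kappa\tilde\xi_t)+C_\kappa$, with $c_\kappa>0$. Fix $\kappa$ such that this holds for both $\kappa$ and $4\kappa$, and let $V(x)=\cosh(\kappa x)$. Since $V^4(x)\le\cosh(4\kappa x)$, there are $\theta<1$ and $C_0>0$ with
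$$
PV\le\theta V+C_0,\qquad\sup_kE\,V^4(\xi_{kT})\le C . \tag{19}
$$

2) Start independent solutions $\xi,\xi'$ at points $x>y$ in $[-r,r]$. Let $L$ be a Lipschitz constant of $b$. The signal cancels in the difference, so until the solutions meet,
$$
e^{-Lt}(\xi_t-\xi'_t)\le2r+\int_0^te^{-Lu}\big(\sigma(\xi_u)\,dW_u-\sigma(\xi'_u)\,dW'_u\big).
$$
The martingale on the right has bracket at least $2Te^{-2LT}/a_+$ at time $T$. By time change, it reaches $-2r$ before $T$ with probability at least some $p(r)>0$. Gluing the solutions when they meet, we obtain a coupling of $P(x,\cdot)$ and $P(y,\cdot)$ whose components agree with probability at least $p(r)$.

3) We use the contraction argument of Hairer and Mattingly [HM 11]. Let $R=4C_0/(1-\theta)$, choose $r$ with $\{V\le R\}\subset[-r,r]$, and let $p=p(r)$. Write $U=V(x)+V(y)$ and
$$
d(x,y)=1_{\{x\ne y\}}\Big(2+\frac p{2C_0}U\Big).
$$
For $x\neq y$, the expected distance after one coupled step is at most
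$$
2+\frac p{2C_0}\cdot\frac{1+\theta}2\,U\quad\text{if }U\ge R,\qquad\qquad2-p+\frac p{2C_0}\,\theta U\quad\text{if }U<R .
$$
Both bounds are at most $\rho\,d(x,y)$ for a constant $\rho<1$.

The kernel $P$ is Feller, so by (19) it has an invariant probability $\mu$ with $\mu(V)\le C$. Iterating the contraction and integrating against $\mu$ gives
$$
|P^kg-\mu(g)|\le C\rho^kV\qquad\text{whenever }|g|\le V . \tag{20}
$$
In particular the chain converges in total variation from every starting point, which implies (H1).

4) Let $\mathbb X_k=(\xi_{(k-1)T+s})_{0\le s\le T}$. Let $F$ be a functional with $E_xF^4(\mathbb X_1)\le V^4(x)$ for all $x$. Put $g(x)=E_xF(\mathbb X_1)$ and $u=\sum_{k\ge0}(P^kg-\mu(g))$. By (20), $|u|\le CV$ and $u-Pu=g-\mu(g)$. Hence the variables
$$
F(\mathbb X_k)-\mu(g)+u(\xi_{kT})-u(\xi_{(k-1)T})
$$
are martingale differences. By (19), their fourth moments are bounded. The terms in $u$ telescope, so Burkholder's inequality gives
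$$
E\Big|\sum_{k=1}^n\big(F(\mathbb X_k)-\mu(g)\big)\Big|^4\le Cn^2 . \tag{21}
$$

5) The function $a$ is bounded and Lipschitz, and $|\int_{s}^{s'}S\,du|\le\|S\|\,|s-s'|^{1/2}$. The usual moment bounds for (1) therefore give
$$
E_x|a(\xi_s)-a(\xi_{s'})|^4\le C|s-s'|^2V^4(x),\qquad s,s'\in[0,T].
$$
Let $G_n=n^{-1/2}(\Lambda_n-n\lambda_S)$. Applying (21) to suitable multiples of $a(\xi_0)$ and of $a(\xi_s)-a(\xi_{s'})$, we get
$$
E\,G_n(0)^4\le C,\qquad E|G_n(s)-G_n(s')|^4\le C|s-s'|^2 .
$$
Kolmogorov's chaining inequality [RY 99, Chapter I, theorem 2.1] then bounds $E\|G_n\|_\infty^4$ by a constant. This is (18). □

**3.2 Remark:** Under (H2) and (H4), for relatively compact $\Sigma$, the proofs also give a rate. By (18), the probability in (8) is $O(z^{-4})$, and $\sqrt n\,E_S\varepsilon$ in (13) is bounded. Taking $z=(r_n+\sqrt{K/n})^{-1/5}$ yields
$$
\Delta(\mathcal E_n(\Sigma),\mathcal G_n(\Sigma))=O\big(r_n^{4/5}+n^{-1/6}\big),\qquad r_n=\sup_{S\in\Sigma}\|S-\Pi S\| .
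$$
On every Hölder ball the distance thus decays like a power of $n$. We do not claim that this rate is optimal.
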